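\documentclass[fp]{jpsj3}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Catastrophic Forgetting in Linear Teacher and Student Networks from Rotational Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abst{
A network that is trained on a new task loses accuracy on the task it learned before.
For a linear student trained on line by two teachers, Asanuma et al.\ obtained the whole time course of this loss by solving nine differential equations for order parameters.
We give a short proof of their formulas that needs no differential equation and no equation of motion coupling the two tasks.
We compute only the length of the student's error on the current task and its component along the initial error.
Rotational symmetry makes the rest of the error point in a uniformly random direction, so the old task receives a share of it equal to a ratio of dimensions.
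The proof includes self-averaging and holds for every learning rate.
It also gives a necessary and sufficient condition for \textit{overshoot}, including the range of learning rates that was left undecided.
}

\begin{document}
\maketitle

\section{Introduction}
In continual learning, a single network meets several tasks one after another.
Training on a later task can destroy what was learned on an earlier one, an effect known as \textit{catastrophic forgetting} \cite{McCloskey89}.
Solvable models show which relations between the tasks control this effect \cite{Asanuma21,Lee21,Evron22}.

Asanuma et al.\ \cite{Asanuma21} introduced such a model within teacher-student learning \cite{SaadSolla95}.
A linear student learns from two teachers by stochastic gradient descent (SGD), and the inputs of the two tasks occupy overlapping subspaces.
Their main result is a closed form for three generalization errors in the limit of large input dimension.
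The most involved of these is the error on the first task while the second is being learned.
They derive it by tracking overlaps on each input subspace and on the intersection.
They rely on earlier studies for self-averaging, that is, for the fact that a single run follows the averaged equations.

In this study, we prove the three formulas, with self-averaging, by a symmetry argument.
Training on the second task is invariant under rotations of its input subspace, so it cannot distinguish the directions that matter to the first task from the others.
Forgetting is therefore determined by two scalars that belong to single-task learning.

Several earlier lines of work bear on this problem.
Mean errors can be computed from the second-moment recursion of the least-mean-squares filter \cite{Feuer85,Werfel05}, of which Valeyre \cite{Valeyre26} gives a recent elementary treatment.
That recursion does not by itself control a single run.
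Such control is provided by the limit theorems of Goldt et al.\ \cite{Goldt19}, Wang et al.\ \cite{Wang17}, and Collins-Woodfin and Paquette \cite{CWP23}.
The last two are closest to our study: the picture of drift plus Gaussian noise that we obtain is a special case of their diffusion limits, which they reach through measure-valued processes and martingale estimates, respectively.
We use none of these theorems.
We do borrow two ideas.
That isotropy turns the length of the error into a product of independent factors goes back to work on random matrix products \cite{Cohen84}, and G\"urb\"uzbalaban et al.\ \cite{Gurbuz20} used it for SGD.
The reduction of on-line SGD to a length and one component appears in Tan and Vershynin \cite{Tan19}.
Our contribution is to show that these two scalars and symmetry suffice for the whole forgetting curve.

The resulting formula is a sum of two nonnegative terms, one for the drift toward the second teacher and one for the noise of SGD.
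The first term gives the final amount of forgetting.
The second is the sole cause of \textit{overshoot}, in which the error temporarily exceeds its final value.

\section{Model}
This section recalls the model of Ref.~\citen{Asanuma21} and extracts the three constants on which the answer depends.

\subsection{Teacher-student framework}
The student has weight $\bm J\in\mathbb R^N$.
Task $v\in\{1,2\}$ has a teacher $\bm B_v\in\mathbb R^N$ and inputs $\bm x_v\sim\mathcal N(0,\sigma_v^2I_v)$, where $\sigma_v>0$ and $I_v$ is a coordinate projection.
Each step on task $v$ draws a fresh independent input and performs the update
\begin{equation}
\bm J\leftarrow\bm J+\frac{\eta}{N}\,\bm x_v\bm x_v^T(\bm B_v-\bm J),\qquad \eta>0.
\label{eq:sgd}
\end{equation}
The generalization error is half the mean squared difference between the outputs of teacher and student:
\begin{equation}
\epsilon_{gv}=\frac{\sigma_v^2}{2}\|I_v(\bm J-\bm B_v)\|^2 .
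\label{eq:error}
\end{equation}
Task 1 starts from $\bm J_0$.
As in Ref.~\citen{Asanuma21}, task 2 starts once task 1 has been learned, that is, from $\bm J_*=I_1\bm B_1+(1-I_1)\bm J_0$.
We justify this idealization in Section~\ref{sec:switch}.

\subsection{Input space similarity}
Fix $1/2\le r\le1$, and take $n=rN$ to be an integer (rounding only adds vanishing terms below).
The projection $I_1$ keeps the first $n$ coordinates and $I_2$ keeps the last $n$.
Their product $P=I_1I_2$ projects onto the $(2r-1)N$ shared coordinates, which form a fraction $(2r-1)/r$ of either input subspace.

\subsection{Weight space similarity}
The elements of $\bm B_1$, $\bm B_2$, and $\bm J_0$ are centered Gaussians with variances $\sigma_{B1}^2/N$, $\sigma_{B2}^2/N$, and $\sigma_J^2/N$.
They are independent, except that $B_1^i$ and $B_2^i$ have correlation $q$.
This realizes the teacher similarity $q$ as it is used in the calculations of Ref.~\citen{Asanuma21}.

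We say that $X\to c$ \textit{in mean} if $\E|X-c|\to0$ as $N\to\infty$.
The law of large numbers gives, in mean,
\begin{align}
\|I_1(\bm J_0-\bm B_1)\|^2&\to D_1:=r(\sigma_{B1}^2+\sigma_J^2),\label{eq:D1}\\
\|P(\bm B_1-\bm B_2)\|^2&\to C_1:=(2r-1)(\sigma_{B1}^2+\sigma_{B2}^2-2q\sigma_{B1}\sigma_{B2}),\label{eq:C1}\\
\|I_2(\bm J_*-\bm B_2)\|^2&\to D_2:=C_1+(1-r)(\sigma_{B2}^2+\sigma_J^2).\label{eq:D2}
\end{align}
We also put $C_2=(2r-1)D_2/r$, so that $C_1$ and $C_2$ are the constants of Ref.~\citen{Asanuma21}.
The proof uses only Eqs.~\eqref{eq:D1}--\eqref{eq:D2} and the independence of the initial weights from the inputs.

\section{Theory}
Let $m$ count the steps since the start of the current task, and put $a_v=\eta r\sigma_v^2$.
We prove that, as $N\to\infty$ with $m/n\to t\in[0,\infty)$, the following limits hold in mean, and hence both in probability and for the expected errors.
\begin{itemize}
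\item During task 1,
\begin{equation}
\epsilon_{g1}\to\frac{\sigma_1^2}{2}D_1e^{-a_1(2-a_1)t}.\label{eq:main1}
\end{equation}
\item During task 2,
\begin{equation}
\epsilon_{g2}\to\frac{\sigma_2^2}{2}D_2e^{-a_2(2-a_2)t}.\label{eq:main2}
\end{equation}
\item During task 2, $\epsilon_{g1}\to\sigma_1^2F(t)/2$, where
\begin{equation}
F(t)=C_1\bigl(1-e^{-a_2t}\bigr)^2+C_2\bigl(e^{-a_2(2-a_2)t}-e^{-2a_2t}\bigr).\label{eq:main3}
\end{equation}
\end{itemize}
These are the three formulas of Asanuma et al.; expanding the square in Eq.~\eqref{eq:main3} gives their form of the last one.

During task $v$, regard the error $\bm w=I_v(\bm J-\bm B_v)$ as a vector in $\mathbb R^n$, and write $a=a_v$ and $h=a/n$.
The other coordinates of $\bm J$ do not move, and Eq.~\eqref{eq:sgd} becomes
\begin{equation}
\bm w_{k+1}=\bm w_k-h\,(\bm z_k^T\bm w_k)\,\bm z_k,\label{eq:rec}
\end{equation}
with independent standard Gaussian vectors $\bm z_k$.
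This recursion is linear and isotropic.
After conditioning on the initial weights, we may therefore start it from a unit vector $\bm e$ and multiply by $\|\bm w_0\|$ at the end, and no estimate will depend on $\bm e$.
We abbreviate
\[
f=e^{-at},\qquad \phi=e^{-a(2-a)t},\qquad \tau=\sqrt{\phi-f^2}.
\]

\subsection{Task 1 learning}
Only the length of the error is needed here, and the calculation applies to either task.
Let $\bm w_0=\bm e$.
Square Eq.~\eqref{eq:rec} and rotate $\bm w_k$ onto the first axis.
Given the past, $\|\bm w_{k+1}\|^2$ then has the law of $Y\|\bm w_k\|^2$, where
\[
Y=1-h\,\zeta_1^2\bigl(2-a\|\bm\zeta\|^2/n\bigr)
\]
and $\bm\zeta$ is a standard Gaussian vector in $\mathbb R^n$.
Since $\E\zeta_1^2\|\bm\zeta\|^2=n+2$,
\[
\beta:=\E Y=1-2h+(n+2)h^2=1-\frac{a(2-a)}{n}+O(n^{-2}).
\]
Both $\zeta_1^2$ and $\|\bm\zeta\|^2/n$ have bounded fourth moments, so $\Var Y=O(n^{-2})$.
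Consequently,
\begin{equation}
\E\|\bm w_m\|^2=\beta^m\to\phi,\qquad
\E\|\bm w_m\|^4=(\beta^2+\Var Y)^m\to\phi^2.\label{eq:length}
\end{equation}
Thus $\|\bm w_m\|^2\to\phi$ in mean square.
Multiplying by the initial squared length, Eq.~\eqref{eq:D1}, proves Eq.~\eqref{eq:main1}.

\subsection{Task 2 learning}
The same calculation with Eq.~\eqref{eq:D2} proves Eq.~\eqref{eq:main2}.
For the error on task 1, we also need the direction of $\bm w_m$.
Again let $\bm w_0=\bm e$, and write
\[
\bm w_m=u_m\bm e+s\,\bm\theta,\qquad s\ge0,\quad \bm\theta\perp\bm e,\quad\|\bm\theta\|=1.
\]

First, consider the component $u_k=\bm e^T\bm w_k$, which obeys $u_{k+1}=u_k-h(\bm z_k^T\bm e)(\bm z_k^T\bm w_k)$.
Given the past, $u_{k+1}$ has mean $(1-h)u_k$ and, by the Cauchy--Schwarz inequality, variance at most $3h^2\|\bm w_k\|^2$.
Hence $\Var u_{k+1}\le(1-h)^2\Var u_k+3h^2\beta^k$, and for $n\ge a$,
\begin{equation}
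\E u_m=(1-h)^m\to f,\qquad \Var u_m\le3h^2\sum_{k<m}\beta^k=O(1/n).\label{eq:component}
\end{equation}
By Eqs.~\eqref{eq:length} and \eqref{eq:component}, $s^2=\|\bm w_m\|^2-u_m^2\to\tau^2$ in mean.
Since $(s-\tau)^2\le|s^2-\tau^2|$, we have $s\to\tau$ in mean square.

Next, consider $\bm\theta$.
If an orthogonal matrix $O$ fixes $\bm e$, replacing every $\bm z_k$ by $O\bm z_k$ preserves the law of the inputs and turns $\bm w_m$ into $O\bm w_m$.
Therefore \textit{$\bm\theta$ is uniform on the unit sphere of $\bm e^\perp$} (when $s=0$, we choose it uniformly).
Take independent auxiliary variables $\xi\sim\mathcal N(0,1)$ and $\chi\ge0$, with $\chi^2$ chi-squared with $n-1$ degrees of freedom.
Then $\bm g=\xi\bm e+\chi\bm\theta$ is a standard Gaussian vector, and
\[
\E\|\bm\theta-\bm g/\sqrt n\|^2=1/n+\E(1-\chi/\sqrt n)^2\to0.
\]

We have shown that $u_m$, $s$, and $\bm\theta$ can be replaced by $f$, $\tau$, and $\bm g/\sqrt n$.
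Restoring the initial length gives
\begin{equation}
\bm w_m=f\,\bm w_0+\tau\|\bm w_0\|\frac{\bm g}{\sqrt n}+\bm\delta,\qquad \E\|\bm\delta\|^2\to0.\label{eq:rep}
\end{equation}
Here $\bm g$ is independent of the initial weights, because its conditional law does not depend on them.

Finally, task 2 starts with zero error on task 1 and can change that error only on the shared coordinates.
So $I_1(\bm J-\bm B_1)=P(\bm w_m-\bm w_0)$, and Eq.~\eqref{eq:rep} gives
\[
I_1(\bm J-\bm B_1)=-(1-f)P\bm w_0+\tau\|\bm w_0\|\frac{P\bm g}{\sqrt n}+P\bm\delta.
\]
Take the squared norm.
The first term contributes $(1-f)^2C_1$ by Eq.~\eqref{eq:C1}, since $P\bm w_0=P(\bm B_1-\bm B_2)$.
The second contributes $\tau^2C_2$, since the independent factors $\|\bm w_0\|^2$ and $\|P\bm g\|^2/n$ tend in mean to $D_2$ and $(2r-1)/r$.
Their cross term has mean absolute value at most $2\tau\E\|\bm w_0\|^2/\sqrt n\to0$, and the terms containing $\bm\delta$ vanish in mean by the Cauchy--Schwarz inequality.
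The limit is $C_1(1-f)^2+C_2(\phi-f^2)=F(t)$.
This proves Eq.~\eqref{eq:main3} and completes the proof of the three formulas.

\section{Results}
We now read off the consequences for forgetting, with $a=a_2$.
By Eq.~\eqref{eq:main2}, when $D_2>0$ the error on task 2 decays for $a<2$, stays constant for $a=2$, and diverges for $a>2$.
We assume $0<a<2$ in this section.

\subsection{Forgetting value}
The noise term of Eq.~\eqref{eq:main3} vanishes as $t\to\infty$.
The error on task 1 thus tends to the forgetting value of Ref.~\citen{Asanuma21},
\begin{equation}
\epsilon_{g1}'=\frac{\sigma_1^2}{2}C_1
=\frac{\sigma_1^2}{2}(2r-1)(\sigma_{B1}^2+\sigma_{B2}^2-2q\sigma_{B1}\sigma_{B2}).
\end{equation}
It is small when the inputs overlap little or the teachers are close, and it does not depend on $\eta$.
The order of the limits is immaterial.
For fixed large $N$ we have $\beta<1$, so $\bm w_m\to0$ in mean square and $\epsilon_{g1}\to\sigma_1^2\|P(\bm B_1-\bm B_2)\|^2/2$ as $m\to\infty$.

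\subsection{Overshoot}
Overshoot means that $F(t)>C_1$ at some time.
The drift term of Eq.~\eqref{eq:main3} never exceeds $C_1$, so overshoot is due to the noise.
If $C_2=0$, then $C_1=0$ and $F$ vanishes identically.
If $C_2>0=C_1$, overshoot occurs at every learning rate.
Otherwise, put $\kappa=C_2/C_1$ and $y=e^{at}\ge1$.
Then
\[
G(y):=y^2\,\frac{F(t)-C_1}{C_1}=\kappa(y^a-1)-2y+1,\qquad G(1)=-1,
\]
and we ask whether $G$ becomes positive.

For $a>1$, it tends to infinity.
For $a=1$, it is linear with slope $\kappa-2$.
For $a<1$, it is concave with stationary point $y_*=(a\kappa/2)^{1/(1-a)}$.
This point lies in $(1,\infty)$ exactly when $a\kappa>2$, and $G(y_*)=2(1-a)y_*/a+1-\kappa$.
Overshoot therefore occurs if and only if one of the following holds:
\begin{equation}
\begin{cases}
1<a<2,\\
a=1\ \text{ and }\ \kappa>2,\\
0<a<1,\quad a\kappa>2,\ \text{ and }\ 2(1-a)(a\kappa/2)^{1/(1-a)}>a(\kappa-1).
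\end{cases}
\end{equation}
The first two lines are the conditions of Asanuma et al.
The third decides the range that they left open.
At $a=1/2$, for example, it reduces to $\kappa>4+2\sqrt2$.

\section{Discussion}
\subsection{Switching tasks after finitely many steps}\label{sec:switch}
Suppose that $a_1<2$ and that task 1 is trained for $m_1$ steps, with $m_1/n\to\infty$.
The exact identity $\E\|\bm w_m\|^2=\beta^m\E\|\bm w_0\|^2$ shows that the student then differs from $\bm J_*$ by a vector that vanishes in mean square.
Run task 2 from both starting points with the same inputs.
The difference obeys Eq.~\eqref{eq:rec} on the input subspace of task 2 and is constant elsewhere, so its mean square grows by at most a bounded factor up to time $t$.
Hence Eqs.~\eqref{eq:main2} and \eqref{eq:main3} also hold for this student.

\subsection{Scope of the symmetry argument}
The first task entered the dynamics of the second only through the initial error.
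Equation~\eqref{eq:rep} therefore gives the error on any further task in the same way, with no new equation of motion.
Also, since the sequence $m/n\to t$ was arbitrary, the convergence in mean is uniform on bounded time intervals.

The argument does need inputs that are isotropic on their subspace, as they are in the model of Ref.~\citen{Asanuma21}.
For other input distributions, or for high-probability bounds along an entire trajectory, one should turn to general results such as Ref.~\citen{CWP23}.

\section{Conclusions}
We proved the three learning curves of Asanuma et al., including self-averaging, from the mean and variance of two scalars and one rotational symmetry.
The student's error is a shrunken copy of its initial value plus isotropic noise.
The shrinking produces permanent forgetting, and the noise produces overshoot, for which we obtained an exact criterion.

\end{document}
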